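\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\logic}{$\mathrm{RB}{\pm}\mathrm{ATL}^{\#}_{iR}$}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\UT}{\,\mathcal{U}^{\geq T}\,}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}

\title{A Scaling Law for Resource Logics\\ with a Diminishing Resource and a Common View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diminishing resource makes model-checking under imperfect information and perfect recall decidable, one resource bound at a time. We study how the answer depends on the bound. We consider Until formulas with a minimum duration, any number of resources, and coalitions whose members all make the same observations. We prove that the set of durations and bounds for which such a formula holds is either empty or asymptotically a cone, which can be computed to any precision. Hence, up to a fixed fraction of the largest parameter, arbitrarily large bounds can be checked at a scale that depends only on the model and that fraction. The relative error at scale $N$ is at most an inverse power of $\log N$, and it can be of order $1/\log N$ even with one agent and one resource. For two agents with different observations the limit need not exist.
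\end{abstract}

\section{Introduction}

Resource logics extend Alternating Time Temporal Logic (ATL) with actions that consume and produce resources. Model-checking is undecidable for the resource agent logic RAL \cite{BF}, and decidable and 2EXPTIME-complete for RB$\pm$ATL \cite{ALNR,ABDL}. For a parameterised version of RB$\pm$ATL one can also extract the bounds for which a formula holds \cite{ADL}. All these results assume perfect information. Under imperfect information and perfect recall, model-checking is undecidable already for ATL \cite{DT}. Alechina and Logan \cite{AL} recovered decidability by assuming a \emph{diminishing resource}, one that every action consumes. Their algorithm for the resulting logic \logic{} searches a tree whose depth is the bound on that resource.

A designer usually needs more than a verdict on one bound. The question is how large the batteries and tanks must be for a long mission, and whether the analysis of a short mission says anything about a long one. Exact questions of this kind are out of reach under imperfect information. With one agent and one rechargeable resource, it is undecidable whether some finite reserve suffices forever \cite{DDGRT}, and Ackermann-complete whether a given reserve does \cite{Perez}. Thresholds on long-run average consumption are undecidable as well \cite{DDGRT,HPPR}.

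Two lines of work give asymptotic answers in other settings. Colcombet and Daviaud \cite{CD} approximate the set of products of given tropical matrices, and Daviaud, Guillon and Merlet \cite{DGM} show that the tropical joint spectral radius is approximable. In these problems a single player chooses the whole product, like an agent who observes nothing. Vieille \cite{Vieille} proved that in a repeated game with vector payoffs every set is weakly approachable or weakly excludable. That game has no states. Flesch, Laraki and Perchet \cite{FLP} study the question for convex sets in a class of games with absorbing states. With hidden states and random transitions, finite-horizon values need not converge, even for scalar payoffs and public signals \cite{Ziliotto}.

In this paper we prove that strategic ability in the models of \cite{AL} is asymptotically invariant under a change of scale. We assume that the coalition has a \emph{common view}: its members make the same observations. This covers single agents and teams that pool their observations. States and resource levels may be hidden, and all resources but the diminishing one may be produced. We use the formula $\coop{A^b}\phi\UT\psi$, which says that within the bound $b$ the coalition $A$ can maintain $\phi$ until $\psi$ holds at some time at least $T$.
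\begin{itemize}
\item If the formula holds for some $(T,b)$, then the amount by which a pair $(T,b)$ of size $N$ falls short is a homogeneous function of $(T,b)$, up to an error $O(N/(\log N)^{\alpha})$. Here $\alpha>0$ depends on the model. The function can be computed to any precision (Theorem~\ref{thm:main}), and large bounds can be checked approximately at a fixed scale (Theorem~\ref{thm:alg}).
\item The rescaled values converge for every Lipschitz objective on the consumption of all agents, for example outlasting an opponent (Theorem~\ref{thm:general}).
\item The logarithm is necessary. In a model with one agent and one resource, the error is of order $N/\log N$ infinitely often (Theorem~\ref{thm:slow}).
\item The common view cannot be dropped. For two agents with different observations there may be no limit (Theorem~\ref{thm:fork}).
\end{itemize}
To our knowledge, even the existence of these limits is new. A strategy for a short mission cannot simply be repeated, since it may change the hidden state irreversibly.

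The positive results follow from Theorem~\ref{thm:couple}, on games that generate a product of max-plus matrices. It says that any strategy of one player at one scale, and any strategy of the other at another scale, admit plays with nearly the same rescaled product. Several ingredients of its proof are classical. Induction on the ideals of a finite monoid is familiar from factorisation forests \cite{Simon}. Neglecting the weights of a short factor, and reading long idempotent products off their diagonals, are ideas from the theory of distance automata, in particular \cite{CD}. Steering one play towards another goes back to Blackwell \cite{Blackwell} and to Krasovskii and Subbotin \cite{KS}. The main new steps are Lemmas~\ref{lem:ratio} and~\ref{lem:phase}, which change the ratio between the two scales while both plays remain consistent with the given strategies.

Section~\ref{sec:logic} defines the formulas and Section~\ref{sec:games} proves the theorem on max-plus games. Section~\ref{sec:large} derives the scaling law and the algorithm, Section~\ref{sec:general} treats general objectives, and Section~\ref{sec:limits} gives the two counterexamples.

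\section{\logic{} with a minimum duration}
\label{sec:logic}

We use the models of \cite{AL}. A model $M$ has finite sets of agents, resource types and actions, and a finite set $S$ of states. In each state every agent has a non-empty set of available actions, and a joint action of all agents determines the next state. An action consumes or produces an integer amount of each resource, which may depend on the state. Every action consumes at least one unit of the first resource type. Let $W$ bound the absolute values of all these amounts.

Each agent $a$ has an equivalence relation $\sim_a$ on $S$, and has the same available actions in equivalent states. A strategy of $a$ is \emph{uniform} if its choice depends only on the sequence of $\sim_a$-classes visited so far. A coalition has a \emph{common view} if all its members have the same relation.

Fix a non-empty coalition $A$ and a state $s_0$. As in \cite{AL}, a strategy has to work from the set $I$ of all states that some member of $A$ cannot distinguish from $s_0$. Number the pairs (member of $A$, resource type) from $1$ to $d$, so that pair $1$ refers to the diminishing resource. For a joint action $m$ of $A$ in $s$, let $out(s,m)$ be the set of possible next states. Let $\cost(s,m)\in\mathbb{Z}^d$ be its consumption, with production counted negatively. Thus $\cost_1(s,m)\geq1$.

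\begin{definition}
Let $T\in\R$ and $b\in\R^d$. Then $M,s_0\models\coop{A^b}\phi\UT\psi$ iff $A$ has a uniform strategy such that, for every infinite computation $\lambda_0\lambda_1\ldots$ consistent with it and starting in $I$, there is a natural number $k\geq T$ for which
\begin{itemize}
\item $\psi$ holds in $\lambda_k$, and $\phi$ holds in $\lambda_i$ for all $i<k$;
\item for $0\leq i\leq k$, the total cost of the first $i$ steps is at most $b$ in every coordinate.
\end{itemize}
\end{definition}

For $T=0$ this is the Until operator of \cite{AL}. For $\psi=\top$ it says that $A$ can maintain $\phi$ for $T$ steps without running out of anything. The bound $b_1$ always imposes a deadline. We keep $\phi$ and $\psi$ fixed and treat them as sets of states.

Call $x=(T,b)$ \emph{sufficient} if the formula holds. Write $|x|$ for the maximum norm, and put
\[
(T,b)\oplus z=(T-z,\;b_1+z,\ldots,b_d+z),\qquad
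\Delta(x)=\inf\{z\in\R : x\oplus z\text{ is sufficient}\}.
\]
We call $\Delta(x)$ the \emph{deficit} of $x$. A negative deficit measures how much is to spare.

\begin{lemma}\label{lem:basic}
Let $A$ have a common view. It is decidable whether some $x$ is sufficient. If so, then $\Delta$ is $1$-Lipschitz, the infimum is attained, and $-|x|\leq\Delta(x)\leq\max(|x|,W2^{|S|})$ for $x\geq0$. In particular, $x$ is sufficient iff $\Delta(x)\leq0$.
\end{lemma}
\begin{proof}
Sufficiency is preserved when $T$ decreases or $b$ increases. So some $x$ is sufficient iff $A$ can enforce $\phi\,\mathcal U\,\psi$ in a bounded number of steps, ignoring costs. By the subset construction \cite{Reif}, this is a reachability game on the sets of states in which the goal may still be pending. If it can be won, it can be won in $2^{|S|}$ steps. This gives decidability and the upper bound. The lower bound holds because a sufficient bound is non-negative. The Lipschitz property follows from monotonicity. The infimum is attained because sufficiency depends only on $\lceil T\rceil$ and $\lfloor b\rfloor$.
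\end{proof}

\section{Max-plus games at two scales}
\label{sec:games}

All matrices are $n\times n$ over $\R\cup\{-\infty\}$, with the product $(XY)_{qq'}=\max_{r}(X_{qr}+Y_{rq'})$. For $h>0$, the matrix $hX$ is obtained by multiplying each entry by $h$ in the ordinary sense, so $h(XY)=(hX)(hY)$.

The \emph{type} of a matrix is obtained by replacing its finite entries by $0$. Types form a finite monoid $\B$, and the type of a product is the product of the types. For matrices of the same type, $\dist$ is the largest absolute difference between corresponding finite entries. Clearly
\[
\dist(XY,X'Y')\leq\dist(X,X')+\dist(Y,Y').
\]
The \emph{rank} of $x\in\B$ is $\rk(x)=|\B x\B|$. The rank of a product is at most that of each factor. We use the standard stability property of finite monoids \cite{Pin}:
\begin{equation}\label{eq:stable}
\rk(xy)=\rk(x)\ \Rightarrow\ x\in xy\B,\qquad
\rk(xy)=\rk(y)\ \Rightarrow\ y\in\B xy .
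\end{equation}

\begin{definition}
A \emph{max-plus game} is a finite directed multigraph without dead ends, whose vertex set $V$ is divided between Eve and Adam. Each edge is labelled by a matrix whose finite entries lie in $[-1,1]$. One index is the \emph{clock}: in every label its diagonal entry is $1$, and the rest of its row and column is $-\infty$.
\end{definition}

For a finite path $\pi$, let $|\pi|$ be its number of edges, $X(\pi)$ the product of its labels, and $\bar\pi$ the type of $X(\pi)$. The type and rank of $\pi$ are $\bar\pi$ and $\rk(\bar\pi)$. Note that $\dist(X(\pi),\bar\pi)\leq|\pi|$.

Let $\sigma$ and $\tau$ be strategies of Eve and Adam from the same vertex. They may depend on the whole history. A \emph{pair} $(\pi_1,\pi_2)$ consists of a finite path consistent with $\sigma$ (a $\sigma$-path) and a finite $\tau$-path, with the same last vertex and the same type. Given \emph{scales} $h_1,h_2>0$, its size and error are
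\[
\size=h_1|\pi_1|+h_2|\pi_2|,\qquad \err=\dist(h_1X(\pi_1),h_2X(\pi_2)).
\]
Using the clock for the first inequality, we have
\begin{equation}\label{eq:clock}
\bigl|\,h_1|\pi_1|-h_2|\pi_2|\,\bigr|\leq\err\leq\size .
\end{equation}
A pair can be extended by any pair for the residual strategies, that is, for $\sigma$ after $\pi_1$ and $\tau$ after $\pi_2$. Sizes then add, and errors at most add.

We want arbitrarily large pairs of small relative error. We prove the following statement by downward induction on $\rho$.

\begin{quote}
$\mathsf P(\rho)$: For each $\varepsilon\in(0,1)$ there is $L_\rho(\varepsilon)\geq1$ such that, for all $\sigma,\tau$ from any vertex, all $h_1,h_2\in(0,1]$ and every \emph{target} $\theta\geq0$, there is a pair with
\[
\err\leq\varepsilon\cdot\size+L_\rho(\varepsilon),\qquad \size\leq2\theta+L_\rho(\varepsilon),
\]
which has size at least $\theta$ or rank at most $\rho$.
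\end{quote}

The empty pair proves $\mathsf P(|\B|)$, and our goal is $\mathsf P(0)$. Until the end of Lemma~\ref{lem:step}, assume $\mathsf P(\rho)$ for some $\rho\geq1$. The statement is symmetric in the players, and dividing both scales and the target by $\max(h_1,h_2)$ only makes it stronger. So in proving $\mathsf P(\rho-1)$ we may take $h_1=1$ and $h_2=h\leq1$. We will also use other scales $(1,g)$, and then write $\size_g$ and $\err_g$. Fix $\delta\in(0,1/100]$ with $1/\delta$ an integer, and put $K_0=\lceil L_\rho(\delta)/\delta^2\rceil$.

Suppose a pair has $\size_g=\ell\geq K_0$, where $g\leq1$. A \emph{round} extends it by applying $\mathsf P(\rho)$ with scales $(1,g)$, precision $\delta$ and target $\delta\ell$. The extension has size $\ell'\leq3\delta\ell$, and there are two cases.
\begin{itemize}
\item The round \emph{grows} if $\ell'\geq\delta\ell$. The extension then has error at most $\delta\ell'+\delta^2\ell\leq2\delta\ell'$.
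\item The round \emph{closes} if $\ell'<\delta\ell$. The extension then has rank at most $\rho$ and error at most $\delta\ell$.
\end{itemize}

\subsection{Changing the ratio of the scales}

At equal scales, the play of $\sigma$ against $\tau$ gives pairs of error zero. We lower the second scale gradually from $1$ towards $h$. To keep the first path bounded independently of $h$, we repeatedly exchange it for a shorter path of the same shape.

Put $c=|V|\,|\B|$, $\kappa=c\,(3/\delta^2)^{n^2}$ and $\Lambda=2^{4\kappa/\delta^2}$.

\begin{lemma}\label{lem:ratio}
For all $\sigma,\tau$ and every integer $K\geq K_0$, there are a pair $(\beta_1,\beta_2)$ and $g\in[h,1]$ with
\[
K\leq|\beta_1|\leq\Lambda K,\qquad \err_g\leq11\delta\size_g,\qquad\size_g\leq3|\beta_1|,
\]
such that either $g=h$, or each $\beta_i$ has a suffix of rank at most $\rho$ and length at most $3\delta|\beta_i|$.
\end{lemma}
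\begin{proof}
Divide the $\sigma$-paths of length at least $K$ into at most $\kappa$ \emph{cells}, so that paths $\beta,\beta'$ in one cell have the same last vertex and type, and $\dist(X(\beta)/|\beta|,X(\beta')/|\beta'|)\leq\delta^2$. In each non-empty cell fix a shortest path, its \emph{representative}.

Start with $g=1$, and let $\beta_1=\beta_2$ be the first $K$ edges of the play of $\sigma$ against $\tau$. While $g>h$, repeat the following steps.
\begin{enumerate}
\item Perform a round at scales $(1,g)$. If it closes, stop.
\item Replace $g$ by $\max(h,(1-\delta^2)g)$.
\item Let $\beta'$ be the representative of the cell of $\beta_1$, and let $\nu=|\beta'|/|\beta_1|\leq1$. If $\nu g\geq h$, replace $\beta_1$ by $\beta'$ and $g$ by $\nu g$. Otherwise omit this step, now and in all later iterations.
\end{enumerate}
We always have a pair, with $|\beta_1|\geq K$ and $h\leq g\leq1$. The procedure terminates because of step~2.

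Let $\eta=\err_g/\size_g$. We claim that $\eta\leq10\delta$ after every complete iteration. Initially $\eta=0$. If $\eta\leq10\delta$ before a growing round, then after it
\[
\eta\leq\frac{10\delta\ell+2\delta\ell'}{\ell+\ell'}\leq10\delta-4\delta^2 .
\]
Step 2 raises $\eta$ to at most $(\eta+\delta^2)/(1-\delta^2)\leq\eta+2\delta^2$. Step 3 multiplies the size by $\nu$, and the new error is at most $\nu\err_g+\delta^2|\beta'|$, so it raises $\eta$ by at most $\delta^2$. This proves the claim. A closing round adds at most $\delta$ to $\eta$.

By \eqref{eq:clock}, both $|\beta_1|$ and $g|\beta_2|$ are therefore always at least $\size_g/3$. If a round closes, its extension supplies the required suffixes. It also follows that a round at most doubles $|\beta_1|$.

It remains to bound $|\beta_1|$. As long as step 3 is in use, each complete iteration ends with a representative at most twice as long as the path it started with. There are at most $\kappa$ representatives, so the greatest length reached in this way increases at most $\kappa$ times, and it never exceeds $2^\kappa K$. When step 3 is first omitted, we have $|\beta_1|\leq2^{\kappa+1}K$. Hence $\nu\geq2^{-\kappa-1}$ and $g<2^{\kappa+1}h$, and at most $(\kappa+1)/\delta^2$ iterations remain. Thus $|\beta_1|\leq\Lambda K$ throughout.
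\end{proof}

\subsection{Products of constant rank}

When the procedure stops before reaching $g=h$, the short suffixes of low rank make products almost additive. To make this precise, let $e\in\B$ be an idempotent of rank $\rho$, and let $\RR=\{P\in\B:P\B=e\B\}$. Each $P\in\RR$ satisfies $eP=P$, and we fix $P^*\in\B$ with $PP^*=e$ and $P^*e=P^*$.

If $P\in\RR$ and $\rk(P\bar\pi)=\rho$, then $P\bar\pi\in\RR$ by \eqref{eq:stable}. In this case define
\[
Z_P(\pi)=P\,X(\pi)\,(P\bar\pi)^* .
\]
This matrix $Z$ has type $e$, and $eZ=Z=Ze$. These equations imply
\begin{equation}\label{eq:component}
Z_{qq}=Z_{qq'}=Z_{q'q'}\qquad\text{whenever } e_{qq'}=e_{q'q}=0 .
\end{equation}
Let $D_P(\pi)$ be the vector of the finite diagonal entries of $Z_P(\pi)$. We have $|D_P(\pi)|\leq|\pi|$. For a pair, both $\dist(Z_P(\pi_1),gZ_P(\pi_2))$ and $|D_P(\pi_1)-gD_P(\pi_2)|$ are at most $\err_g$.

\begin{lemma}\label{lem:add}
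Let $P\in\B$, and suppose that $P'=P\bar\pi$ belongs to $\RR$.
\begin{enumerate}
\item[(i)] If $\pi$ has a suffix $\xi$ of rank at most $\rho$, then $X(\pi)P'^*P'$ has the same type as $X(\pi)$ and is within $2|\xi|$ of it.
\end{enumerate}
Suppose in addition that $P$ and $P'\bar\omega$ belong to $\RR$, where the path $\omega$ continues $\pi$.
\begin{enumerate}
\item[(ii)] $|D_P(\pi\omega)-D_{P'}(\omega)|\leq|\pi|$.
\item[(iii)] With $\xi$ as in (i), $|D_P(\pi\omega)-D_P(\pi)-D_{P'}(\omega)|\leq2|\xi|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\pi=\pi_0\xi$. The type $P'=P\bar\pi_0\bar\xi$ has rank $\rho$, so $\bar\xi$ has rank $\rho$ too. By \eqref{eq:stable}, $\bar\xi=xP'$ for some $x$. Hence $\bar\xi P'^*P'=xeP'=\bar\xi$, and both matrices are within $|\xi|$ of $X(\pi_0)\bar\xi$.

(ii) Replacing $X(\pi)$ by $\bar\pi$ turns $Z_P(\pi\omega)$ into $Z_{P'}(\omega)$.

(iii) By (i), $Z_P(\pi\omega)$ is within $2|\xi|$ of $Z_P(\pi)Z_{P'}(\omega)$. By \eqref{eq:component}, the diagonal of this product is the sum of the two diagonals.
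\end{proof}

\subsection{Steering}

From now on sizes and errors refer to the scales $(1,h)$, unless a subscript says otherwise. Call a pair \emph{closed} if its paths have suffixes $\xi_1,\xi_2$ of rank at most $\rho$ such that $|\xi_1|$ and $h|\xi_2|$ are at most $3\delta\size$. We write $\|\cdot\|$ for the Euclidean norm, and put
\[
\Theta=2\Lambda/\delta^2,\qquad K_1=2\Theta^{c+1}K_0,\qquad\gamma=35\sqrt n\,\delta .
\]

\begin{lemma}\label{lem:phase}
For all $\sigma,\tau$, all $P\in\RR$ and every vector $p$ with $\|p\|\leq1$, there is a pair $(\pi_1,\pi_2)$ with $K_0\leq\size\leq K_1$ that satisfies one of the following:
\begin{enumerate}
\item[(a)] $\err\leq13\delta\size$;
\item[(b)] $\rk(P\bar\pi_1)<\rho$;
\item[(c)] $P\bar\pi_1\in\RR$, the pair is closed, and $\langle p,D_P(\pi_1)-hD_P(\pi_2)\rangle\leq\gamma\size$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each combination of a last vertex and a type that some $\sigma$-path has, take the length of a shortest such path. There are at most $c$ of these lengths. So for some $K=\Theta^jK_0$ with $0\leq j\leq c$, none of them lies in $(K,\Theta K]$. Every $\sigma$-path of length at most $\Theta K$ then has a \emph{witness}: a $\sigma$-path of length at most $K$ with the same last vertex and type.

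We maintain a pair $(w,\omega)$, initially empty, with $|w|\leq K$, $h|\omega|<K/\delta$ and $P\bar\omega\in\RR$. The path $\omega$ will be a concatenation of \emph{positive blocks}. Here a factor $\beta$, preceded by the prefix $\omega_0$, is a positive block if $\langle p,D_{P\bar\omega_0}(\beta)\rangle>0$ and $\beta$ has a suffix of rank at most $\rho$ and length at most $3\delta|\beta|$.

Apply Lemma~\ref{lem:ratio} after $(w,\omega)$, with $K/\delta^2$ in place of $K$, to obtain $(\beta_1,\beta_2)$ and $g$. Let $\ell$ be the size of $(w\beta_1,\omega\beta_2)$. Then
\[
K/\delta^2\leq\ell\leq2K/\delta+3\Lambda K/\delta^2\leq K_1,\qquad
|w|+h|\omega|\leq2\delta\ell,\qquad \size_g(\beta_1,\beta_2)\leq3\ell .
\]
If $g=h$, the pair $(w\beta_1,\omega\beta_2)$ satisfies (a). If $\rk(P\bar w\bar\beta_1)<\rho$, it satisfies (b). Otherwise it is closed, and we put $f_i=\langle p,D_{P\bar w}(\beta_i)\rangle$. By Lemma~\ref{lem:ratio}, $|f_1-gf_2|\leq33\sqrt n\,\delta\ell$.

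Suppose $f_2\leq0$. Since $g\geq h$,
\[
f_1-hf_2=(f_1-gf_2)+(g-h)f_2\leq33\sqrt n\,\delta\ell .
\]
By Lemma~\ref{lem:add}(ii), the prefixes $w$ and $\omega$ contribute at most $2\sqrt n\,\delta\ell$ more. So (c) holds.

Suppose $f_2>0$. Then $\beta_2$ is a positive block. Since $|w\beta_1|\leq\Theta K$, the path $w\beta_1$ has a witness $w'$. Put $\omega'=\omega\beta_2$. If $h|\omega'|<K/\delta$, repeat the argument with $(w',\omega')$. This can happen only finitely often, since $\omega$ becomes longer each time.

Otherwise $(w',\omega')$ has a size $\ell'$ with $K/\delta\leq\ell'\leq\ell$. This pair is closed: $\omega'$ ends in a positive block, and $w'$ itself has rank at most $\rho$ and length at most $\delta\ell'$. Repeated use of Lemma~\ref{lem:add}(iii) gives $\langle p,D_P(\omega')\rangle\geq-6\sqrt n\,\delta|\omega'|$. Also $\langle p,D_P(w')\rangle\leq\sqrt n\,\delta\ell'$. So $(w',\omega')$ satisfies (c).
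\end{proof}

The next estimate is a form of Blackwell's argument \cite{Blackwell}.

\begin{lemma}\label{lem:blackwell}
Let $a,K,\ell_1,\ell_2,\ldots\geq0$, and put $t_j=\ell_1+\dots+\ell_j$. If $z_0=0$ and $\|z_j\|^2\leq(\|z_{j-1}\|+a\ell_j)^2+K\ell_j$ for all $j\geq1$, then $\|z_j\|\leq at_j+\sqrt{Kt_j}$.
\end{lemma}
\begin{proof}
By induction, since $(at_j+\sqrt{Kt_{j-1}})^2+K\ell_j\leq(at_j+\sqrt{Kt_j})^2$.
\end{proof}

\begin{lemma}\label{lem:step}
$\mathsf P(\rho-1)$ holds, with $L_{\rho-1}(\varepsilon)=3n^2K_1/\delta$ for $\delta=1/\lceil120n^2/\varepsilon\rceil$.
\end{lemma}
\begin{proof}
We build a pair from consecutive pieces. We stop as soon as a round, or the addition of a piece, brings the total size to at least $\theta$ or the total rank below $\rho$. To \emph{complete} a piece of size at least $K_0$ means to perform rounds on it, at scales $(1,h)$, until one closes or we stop. This increases its error by at most $3\delta$ times its final size.

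\emph{The first piece.} Piece $0$ is the completion of the first $K_0$ edges of the play of $\sigma$ against $\tau$. If we have not stopped, it is closed and its type $P_0$ has rank $\rho$.

Suppose that no idempotent $e$ satisfies $e\B=P_0\B$. Then $\rk(P_0y)<\rho$ whenever $\rk(y)\leq\rho$. For otherwise \eqref{eq:stable} gives $P_0=P_0yx$ and $y=x'P_0y$ for some $x,x'$. Then $e=P_0x'$ satisfies $eP_0=P_0x'P_0yx=P_0$, so it is such an idempotent. In this case one application of $\mathsf P(\rho)$, with precision $\delta$ and with what remains of the target, finishes the proof. So assume that $e$ exists, and let $\RR$ be as above.

\emph{The later pieces.} Write $(\pi_1^j,\pi_2^j)$ for piece $j$, $\ell_j$ for its size, and $P_j$ for the type of pieces $0,\ldots,j$ together. Put $z_0=0$. To obtain piece $j\geq1$, apply Lemma~\ref{lem:phase} with $P_{j-1}$ and $p=z_{j-1}/\|z_{j-1}\|$, or $p=0$ if $z_{j-1}=0$. In case (a), complete the piece. If we have not stopped, then the piece is closed and $P_j\in\RR$, and we put
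\[
y_j=D_{P_{j-1}}(\pi^j_1)-hD_{P_{j-1}}(\pi^j_2),\qquad z_j=z_{j-1}+y_j .
\]
Every piece has size at least $K_0$, so we stop in some piece $k$. Let $\ell$ be the total size. The last addition has size at most $\max(K_1,3\delta\theta)$, so $\ell\leq2\theta+K_1$.

\emph{The error.} For every $j$,
\begin{equation}\label{eq:piece}
\text{piece $j$ has error at most }16\delta\ell_j+K_1 .
\end{equation}
This suffices if $k\leq1$, so let $k\geq2$ and $1\leq j<k$. In case (a) we have $\|y_j\|\leq\gamma\ell_j$. In case (c) we have $\langle z_{j-1},y_j\rangle\leq\gamma\ell_j\|z_{j-1}\|$ and $\|y_j\|^2\leq nK_1\ell_j$. So Lemma~\ref{lem:blackwell} gives
\[
\|z_j\|\leq\gamma\ell+\sqrt{nK_1\ell}\leq\zeta,\qquad\text{where }\zeta=(\gamma+\delta)\ell+nK_1/\delta .
\]

For $i=1,2$, put $Z_i^j=h_iZ_{P_{j-1}}(\pi_i^j)$. Insert $P_j^*P_j$ after each piece $j<k$. By Lemma~\ref{lem:add}(i), the matrix $h_iX(\pi_i^0\cdots\pi_i^k)$ is within $6\delta\ell$ of
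\[
\bigl(h_iX(\pi_i^0)\bigr)\;P_0^*\;Z_i^1\cdots Z_i^{k-1}\;P_{k-1}\;\bigl(h_iX(\pi_i^k)\bigr).
\]

We compare the two middle products. An entry of $Z_i^1\cdots Z_i^{k-1}$ is the maximum weight of a sequence of indices $q_0,\ldots,q_{k-1}$ with given ends and with $e_{q_{j-1}q_j}=0$ for all $j$. The same sequences occur for $i=1$ and $i=2$. Fix one, and call step $j$ a \emph{crossing} if $e_{q_jq_{j-1}}=-\infty$. The finite entries of $e$ form a transitive relation, so no index occurs both before and after a crossing. Hence there are fewer than $n$ crossings.

By \eqref{eq:piece}, the crossings contribute at most $16\delta\ell+nK_1$ to the difference of the two weights. The other steps form at most $n$ intervals. By \eqref{eq:component}, the difference over such an interval is one coordinate of some $z_{j'}-z_j$, so its absolute value is at most $2\zeta$.

Adding the insertions and pieces $0$ and $k$, the total error is at most
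\[
12\delta\ell+(16\delta\ell+2K_1)+(16\delta\ell+nK_1)+2n\zeta\ \leq\ 120n^2\delta\ell+3n^2K_1/\delta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:couple}
For every max-plus game there is a constant $C$, computable from $|V|$ and $n$, with the following property. Let $\varepsilon\in(0,1)$ and $L(\varepsilon)=\exp(C\varepsilon^{-2n^2-2})$. For all strategies $\sigma$ of Eve and $\tau$ of Adam from the same vertex, all scales $h_1,h_2>0$ and all $\theta\geq0$, there is a pair with
\[
\theta\leq\size\leq2\theta+L(\varepsilon)\max(h_1,h_2),\qquad
\err\leq\varepsilon\cdot\size+L(\varepsilon)\max(h_1,h_2).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step}, applied $|\B|$ times, gives $\mathsf P(0)$, and no type has rank $0$. Each application divides the precision by at most $121n^2$ and multiplies the additive constant by $\exp(O(\delta^{-2n^2-2}))$, where the implied constant is computable from $|V|$ and $n$. This bounds $L_0$. For general scales, divide $h_1$, $h_2$ and $\theta$ by $\max(h_1,h_2)$.
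\end{proof}

\section{\logic{} with large bounds}
\label{sec:large}

Assume that $A$ has a common view, so that $I$ is an observation class. We translate the formula into a max-plus game that does not depend on $T$ or $b$.

Eve's vertices are the pairs $(o,f)$, where $o$ is an observation class and $f\in\{0,1\}$ is a flag. She raises the flag to declare that the minimum duration has passed. The initial vertex is $(I,0)$. From $(o,f)$ Eve moves to a vertex $(o,m,f')$, where $m$ is a joint action of $A$ available in $o$ and $f'\geq f$. From there Adam moves to $(o',f')$ for any class $o'$. These two edges form one \emph{step}.

The indices are the pairs $(s,j)$ and the symbols $\mathit{peak}_j$, for $s\in S$ and $1\leq j\leq d$, together with $\mathit{bad}$, $\mathit{wait}$ and the clock. Apart from the clock, Eve's edges carry the identity matrix. At $(o,m,f')$, call $s\in o$ \emph{pending} unless $f'=1$ and $\psi$ holds in $s$. Apart from the clock, Adam's edge to $(o',f')$ has the following finite entries:
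\begin{itemize}
\item for pending $s$, the weight $\cost_j(s,m)/W$ from $(s,j)$ to $\mathit{peak}_j$, and from $(s,j)$ to each $(s',j)$ with $s'\in out(s,m)\cap o'$;
\item for pending $s$ in which $\phi$ is false, the weight $0$ from $(s,j)$ to $\mathit{bad}$;
\item the diagonal entries $0$ at $\mathit{peak}_j$ and $\mathit{bad}$, and $(1-f')/W$ at $\mathit{wait}$.
\end{itemize}
A path $\pi$ from the initial vertex \emph{fails for} $(T,b)$ if one of the following holds:
\begin{enumerate}
\item $X(\pi)_{(s,j),\mathit{bad}}$ is finite for some $s\in I$ and some $j$;
\item $W\cdot X(\pi)_{(s,j),\mathit{peak}_j}>b_j$ for some $s\in I$ and some $j$;
\item the flag is raised at the end of $\pi$, and $W\cdot X(\pi)_{\mathit{wait},\mathit{wait}}<T$.
\end{enumerate}
Every extension of a failing path fails.

\begin{lemma}\label{lem:encode}
Let $b\geq0$. If $(T,b)$ is sufficient, then Eve has a strategy with no failing path. Otherwise Adam has a strategy all of whose paths of length at least $2(\lfloor b_1\rfloor+1)$ fail. In particular, sufficiency is decidable for rational $(T,b)$.
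\end{lemma}
\begin{proof}
If $(T,b)$ is sufficient, Eve follows the strategy of $A$ and raises the flag after $\max(0,\lceil T\rceil)$ steps. A computation ceases to be pending at the first time $k\geq T$ at which $\psi$ holds. Before that time it satisfies $\phi$, and up to that time it respects $b$. So no path fails.

Conversely, suppose that Eve can avoid failure for $\lfloor b_1\rfloor+1$ steps. Her choices depend only on the sequence of observation classes, so they define a uniform strategy of $A$. A computation consistent with it cannot be pending in all these steps, since it would consume more than $b_1$ units of the diminishing resource. Let $k$ be the first time at which it is not pending. Then $\psi$ holds at time $k$, and the absence of the three kinds of failure gives the remaining requirements. So $(T,b)$ is sufficient. The lemma follows because finite games of perfect information are determined and can be solved.
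\end{proof}

\begin{lemma}\label{lem:transfer}
For $\varepsilon\in(0,1)$, let $N_0(\varepsilon)$ be an integer that is at least $(2W/\varepsilon)\,L(\varepsilon/(100W))$. Let $|x|\leq2$, and let $N,N'\geq N_0(\varepsilon)$ be real. If $Nx$ is sufficient, then so is $N'(x\oplus\varepsilon)$.
\end{lemma}
\begin{proof}
Suppose not. Both resource bounds are non-negative. Lemma~\ref{lem:encode} gives a strategy $\sigma$ with no path failing for $Nx$. It also gives a strategy $\tau$ all of whose paths of length at least $8N'$ fail for $N'(x\oplus\varepsilon)$.

Apply Theorem~\ref{thm:couple} with scales $1/N$ and $1/N'$, target $20$ and precision $\varepsilon/(100W)$. The resulting pair has size between $20$ and $41$, and error at most $\varepsilon/W$. By \eqref{eq:clock}, $|\pi_2|\geq8N'$, so $\pi_2$ fails for $N'(x\oplus\varepsilon)$. The two paths have the same type and last vertex, and corresponding finite entries of $WX(\pi_1)/N$ and $WX(\pi_2)/N'$ differ by at most $\varepsilon$. Hence $\pi_1$ fails for $Nx$, a contradiction.
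\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ have a common view, and suppose that $M,s_0\models\coop{A^b}\phi\UT\psi$ for some $T$ and $b$. Then for every $x\in\R_{\geq0}^{1+d}$ the limit
\[
\mu(x)=\lim_{N\to\infty}\Delta(Nx)/N
\]
exists. The function $\mu$ is positively homogeneous and $1$-Lipschitz, and its value at a rational point can be computed to any precision. There are constants $C'$ and $\alpha>0$, computable from the model, such that
\[
|\Delta(x)-\mu(x)|\leq\frac{C'\,|x|}{(\log|x|)^{\alpha}}\qquad\text{for all $x\geq0$ with $|x|\geq2$.}
\]
\end{theorem}
\begin{proof}
Let $x\geq0$, $|x|\leq1$ and $N,N'\geq\max(N_0(\varepsilon),W2^{|S|})$. Put $z=\Delta(Nx)/N$. By Lemma~\ref{lem:basic}, $|z|\leq1$ and $N(x\oplus z)$ is sufficient. By Lemma~\ref{lem:transfer}, so is $N'(x\oplus(z+\varepsilon))$. Using symmetry, we get
\[
|\Delta(Nx)/N-\Delta(N'x)/N'|\leq\varepsilon .
\]
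So the limit exists and is within $\varepsilon$ of $\Delta(Nx)/N$. For rational arguments, the latter can be approximated by bisection using Lemma~\ref{lem:encode}. Since $N$ ranges over the reals, the limit exists for all $x\geq0$ and is homogeneous. It inherits the Lipschitz property from $\Delta$.

The threshold on $N$ can be taken to be at most $\exp(C''\varepsilon^{-1/\alpha})$, where $C''$ is computable, $\alpha=1/(2n^2+2)$ and $n=d|S|+d+3$. For general $x$, apply the estimate to $x/|x|$, with $N=|x|$ and $\varepsilon=(C''/\log|x|)^{\alpha}$. This $\varepsilon$ is less than $1$ outside a computable bounded range of $|x|$. Inside that range, use Lemma~\ref{lem:basic} and enlarge $C'$.
\end{proof}

Thus the sufficient pairs $(T,b)$ coincide with the cone $\{\mu\leq0\}$, except where $|\mu|$ is within the error term. Algorithm~\ref{alg:check} uses this scale invariance for model-checking. Its input is a vector $x$ of natural numbers and a rational $\varepsilon\in(0,1)$. The function \textsc{sufficient} is the exact test of Lemma~\ref{lem:encode}.

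\begin{algorithm}[h]
\caption{Checking $\coop{A^b}\phi\UT\psi$ for $x=(T,b)$}
\label{alg:check}
\begin{algorithmic}[1]
\Function{scaled-check}{$x,\varepsilon$}
\State $N\gets N_0(\varepsilon)$
\If{$|x|\leq N$}
\State \Return \Call{sufficient}{$x$}
\EndIf
\State \Return \Call{sufficient}{$N\cdot((x/|x|)\oplus\varepsilon)$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $A$ have a common view. Algorithm~\ref{alg:check} returns true if $x$ is sufficient, and false if $x\oplus2\varepsilon|x|$ is not sufficient. For a fixed model and a fixed $\varepsilon$, it runs in time polynomial in the binary length of $x$.
\end{theorem}
\begin{proof}
The case $|x|\leq N$ is clear. Otherwise apply Lemma~\ref{lem:transfer} from scale $|x|$ to scale $N$ for the first claim, and from $N$ to $|x|$ for the second. The argument of \textsc{sufficient} has norm at most $2N$, so after rounding it is one of finitely many vectors.
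\end{proof}

\section{Objectives on the resources of all agents}
\label{sec:general}

In RAL$^{\#}$ \cite{AL} the opponents' resources matter too, and the resulting objectives need not be conjunctions of bounds. We show that convergence holds for every objective that is Lipschitz in the consumption of all agents.

A \emph{run} is a computation together with the joint actions of all agents that produce it. The \emph{profile} of a run of $N$ steps is the piecewise linear function $u$ on $[0,1]$ whose value at $k/N$ is the vector of all agents' net consumption in the first $k$ steps, divided by $N$. Let $\Phi$ be a real function on profiles that is $1$-Lipschitz for the supremum norm. Define
\[
\mathrm{val}_N(\Phi)=\min_{F}\ \max_{u}\ \Phi(u),
\]
where $F$ ranges over uniform strategies of $A$, and $u$ over profiles of runs of $N$ steps from $I$ consistent with $F$. Here a shortage does not block actions, but is recorded by $\Phi$. For example,
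\[
\Phi(u)=\min_{t}\ \max\Bigl(b_2-u_2(t),\ \max_{t'\leq t}u_1(t')-b_1\Bigr)
\]
is negative iff a supply $Nb_2$ of resource $2$ is overdrawn while a supply $Nb_1$ of resource $1$ has not yet run out.

\begin{theorem}\label{thm:general}
Let $A$ have a common view. From $M$ and a rational $\varepsilon>0$ one can compute $N_1$ such that $|\mathrm{val}_N(\Phi)-\mathrm{val}_{N'}(\Phi)|\leq\varepsilon$ for all $N,N'\geq N_1$ and all $1$-Lipschitz $\Phi$. In particular, $\mathrm{val}_N(\Phi)$ converges.
\end{theorem}
\begin{proof}
Let $\varepsilon\leq1/4$. It suffices to prove a bound $O(\varepsilon)$ with a constant computable from $M$. So we may rescale costs to make the consumption vector of each step have Euclidean norm at most $1$.

Let $\Pi$ be a finite $\varepsilon$-net of the unit sphere. Use the graph of Section~\ref{sec:large} without the flag, with the indices $S\times\Pi$ and the clock. Consider Adam's edge from $(o,m)$ to $o'$, and states $s\in o$ and $s'\in o'$. The entry from $(s,p)$ to $(s',p)$ is the largest inner product of $p$ with the consumption of a joint action that extends $m$ and leads from $s$ to $s'$. It is $-\infty$ if there is no such action, as are all other entries apart from the clock. Then $X(\pi)_{(s,p),(s',p)}$ is the largest consumption in direction $p$ of a run along $\pi$ from $s$ to $s'$.

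Let $\sigma$ be optimal for $\mathrm{val}_N(\Phi)$. By determinacy of finite games, Adam has a strategy $\tau$ such that every $\tau$-path of $N'$ steps carries a run from $I$ on which $\Phi\geq\mathrm{val}_{N'}(\Phi)$.

Let $N,N'\geq L(\varepsilon)/\varepsilon^3$. Apply Theorem~\ref{thm:couple} repeatedly, with scales $1/N$ and $1/N'$ and target $\varepsilon^2$. This gives consecutive pieces of sizes $\ell_j\in[\varepsilon^2,3\varepsilon^2]$ and errors at most $2\varepsilon\ell_j$. Keep as many initial pieces as fit into $2N'$ edges of the $\tau$-path. By \eqref{eq:clock}, their total size is at most $8$. Extend the $\tau$-path to $N'$ steps, and take a run $\lambda'$ from $I$ along it on which $\Phi\geq\mathrm{val}_{N'}(\Phi)$.

We build a run $\lambda$ along the $\sigma$-path that has the same state as $\lambda'$ at each boundary between pieces. This is possible because corresponding pieces have the same type. Let $z_j$ be the scaled consumption of $\lambda'$ minus that of $\lambda$ after $j$ pieces. For piece $j$, choose $p\in\Pi$ within $\varepsilon$ of $z_{j-1}/\|z_{j-1}\|$, or arbitrarily if $z_{j-1}=0$. Let $\lambda$ maximise consumption in direction $p$ between the prescribed states.

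The increment $y_j=z_j-z_{j-1}$ then satisfies $\langle p,y_j\rangle\leq2\varepsilon\ell_j$ and $\|y_j\|\leq\ell_j$. Hence $\langle z_{j-1},y_j\rangle\leq3\varepsilon\ell_j\|z_{j-1}\|$. Lemma~\ref{lem:blackwell}, with $a=3\varepsilon$ and $K=3\varepsilon^2$, gives $\|z_j\|=O(\varepsilon)$.

By \eqref{eq:clock}, the scaled times of corresponding boundaries also differ by $O(\varepsilon)$. Truncate $\lambda$, or extend it consistently with $\sigma$, to $N$ steps. Profiles are $1$-Lipschitz, so those of $\lambda$ and $\lambda'$ are within $O(\varepsilon)$ of each other. Therefore $\mathrm{val}_N(\Phi)\geq\mathrm{val}_{N'}(\Phi)-O(\varepsilon)$, and the theorem follows by symmetry.
\end{proof}

Taking $\Phi(u)$ to be the distance from $u(1)$ to a non-empty set gives an analogue of Vieille's dichotomy for pure strategies and hidden states. Either $A$ can force the average consumption over $N$ steps to within $o(1)$ of the set, or there is a fixed positive distance by which, for all large $N$, every uniform strategy can be made to miss it.

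\section{Limits of the scaling law}
\label{sec:limits}

Both examples in this section have only the diminishing resource, so nothing is produced. We write $B(T)$ for the least bound that suffices for duration $T$ when it is given to each member of the coalition.

\subsection{Slow convergence}

The first model makes an agent space its marks geometrically and then finish at a prescribed time. It compares lengths by hidden tests, as in \cite{DDGRT,DGM}.

A play consists of \emph{attempts}. In each step of an attempt the agent waits, marks, or marks and \emph{stops}. It may not wait in the first step. After any step other than a stop, the environment may end the attempt and start a new one. After a stop the agent stays stopped forever. It observes only whether it is in the first step of an attempt, in a later step, or stopped. The formula is $\coop{A^b}\top\UT\mathit{stopped}$.

Costs depend on a hidden mode, which is initially arbitrary.
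\begin{itemize}
\item In mode \emph{early}, a step costs $1$ up to and including the stop, and $3$ afterwards.
\item In mode \emph{late}, a step costs $3$ up to and including the stop, and $1$ afterwards.
\item In mode \emph{test}, each attempt starts with a hidden sign $\chi\in\{-1,0,1\}$ chosen by the environment. Steps cost $2-\chi$ up to and including a mark that the environment may select. They then cost $2+\chi$ up to and including the next mark, which completes the test. The remaining steps of the attempt cost $2$, as do steps after the stop. If an attempt ends with $\chi=-1$ and an incomplete test, the mode changes permanently to \emph{late}.
\end{itemize}
This is a finite model.

\begin{theorem}\label{thm:slow}
In this model, $2T\leq B(T)\leq2T+O(T/\log T)$. Moreover $B(T)>2T+T/(240m)$ for $T=3\cdot2^m$ and $m\geq1$. Consequently $|\Delta(x)-\mu(x)|=\Omega(|x|/\log|x|)$ along an unbounded sequence of points $x$.
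\end{theorem}
\begin{proof}
For an attempt of length $\ell$ with marks at its steps $1=t_0<\dots<t_k$, define the \emph{violation}
\[
\max\bigl(0,\ \ell-2t_k,\ \max_{j<k}|t_{j+1}-2t_j|\bigr).
\]
This is the largest excess over $2\ell$ that a test can charge without changing the mode. The agent does not see the tests, so the environment can charge this excess in every attempt. A computation that changes to mode \emph{late} costs no more than one that starts there.

Fix the visible part of a play. If the agent stops at step $t\leq T$, the worst cost of the first $T$ steps is therefore
\begin{equation}\label{eq:worst}
2T+\max\bigl(|2t-T|,\ \text{the sum of the violations}\bigr).
\end{equation}
If it has not stopped by step $T$, mode \emph{late} costs more than $3T$. So $B(T)\geq2T$.

\emph{Upper bound.} At the start of an attempt, let $R$ be the number of steps left until step $\lfloor T/2\rfloor$. If $R\leq\sqrt T$, the agent stops at once. Otherwise put $k=\lfloor\log_2R\rfloor$, $i=\lfloor k/2\rfloor$ and $q=(R/2^i)^{1/(k-i)}$, so that $2\leq q\leq2+O(1/k)$. The agent marks at $t_j=2^j$ for $j\leq i$ and at $t_j=\lceil2^iq^{j-i}\rceil$ for $i<j\leq k$, and it stops at $t_k=R$.

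Then $|t_{j+1}-2t_j|=O(t_j/\log T)$ for all $j<k$. So an attempt that ends after $\ell$ steps has violation $O(\ell/\log T)$. Also $|2t-T|=O(\sqrt T)$, and \eqref{eq:worst} gives the upper bound.

\emph{Lower bound.} Let $T=3\cdot2^m$ and $\eta=1/(10m)$, and suppose that $2T+\eta T/24$ suffices. Let the environment restart whenever the violation of the current attempt is at least $\eta$ times its length. By \eqref{eq:worst}, the restarted attempts have total length at most $T/24$, and $|2t-T|\leq\eta T/24$. So the length $t_k$ of the last attempt satisfies
\begin{equation}\label{eq:window}
1.36\cdot2^m\leq t_k\leq1.51\cdot2^m .
\end{equation}
In this attempt, $|t_{j+1}-2t_j|\leq\eta t_{j+1}$ for all $j<k$. For $j+1<k$ this holds because there was no restart, and for $j+1=k$ because $t_k\geq T/24$. Hence
\[
2^j(1+\eta)^{-j}\leq t_j\leq2^j(1-\eta)^{-j}\qquad(0\leq j\leq k).
\]
If $k\leq m$, this gives $t_k\leq2^m/0.9$. If $k>m$, it gives $t_k\geq t_{m+1}\geq1.6\cdot2^m$. Both contradict \eqref{eq:window}.

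Finally, $B(T)=2T+o(T)$ implies $\mu(T,b)=(2T-b)/3$. At $x=(T,B(T)-1)$ with $T=3\cdot2^m$, we have $\Delta(x)>0$ and $\mu(x)\leq1/3-T/(720m)$.
\end{proof}

So the error term in Theorem~\ref{thm:main} cannot be replaced by $O(|x|^{\beta})$ for any $\beta<1$.

\subsection{Agents with different views}

The second model checks two agents against each other, in the manner of Peterson and Reif \cite{PR}.

In each step, each of the agents $1$ and $2$ may \emph{ring}. The environment may send each agent one signal, after some step $i\geq1$. An agent observes only whether the play has begun and whether it has itself been signalled. Its \emph{reply} is its first ring after the signal. In the first step the environment secretly chooses one of five tests.
\begin{enumerate}
\item Signal agent 1 after step 1. Check that it rings in steps 1 and 2.
\item Signal both agents after the same step. Check that they reply simultaneously.
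\item Signal agent 2 one step after agent 1. Check that it replies exactly two steps after agent 1.
\item Signal only agent 2, after a step in which agent 1 rings. Check that its reply coincides with the next ring of agent 1.
\item Send no signal. Select a ring of agent 1, and charge that agent $2$ for each later step up to and including its next ring.
\end{enumerate}
All other costs are $1$. Each test needs only finitely many states. The proposition $\mathit{ok}$ becomes false right after the first step in which a check is violated. The formula is $\coop{\{1,2\}^b}\mathit{ok}\UT\top$.

\begin{theorem}\label{thm:fork}
In this model, $\Delta(Nx)/N$ does not converge for $x=(1,\frac{17}{12},\frac{17}{12})$.
\end{theorem}
\begin{proof}
Let $T\geq3$, and take a uniform strategy that passes all checks in steps $1,\ldots,T-1$. Let $r_a(i)$, possibly infinite, be the step in which agent $a$ replies to a signal sent after step $i$. By uniformity, this does not depend on the test. Write $y\equiv y'$ for $\min(y,T)=\min(y',T)$. Tests 1--3 give
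\[
r_1(1)=2,\qquad r_1(i)\equiv r_2(i),\qquad r_2(i+1)\equiv r_1(i)+2 .
\]
By induction, $r_a(i)\equiv2i$. Tests 1 and 4 now show that, before step $T$, agent 1 without a signal rings exactly at the powers of two. Conversely, these rings and the replies $r_a(i)=2i$ pass every check. From test 5 we obtain
\[
B(T)=T+\max(2^{k-1},\,T-2^k)\qquad\text{for }2^k\leq T<2^{k+1}.
\]
For $N=3\cdot2^k$ we have $B(N)=4N/3$, so $\Delta(Nx)\leq0$. For $N=2^k$ with $k\geq2$ we have $B(N)=3N/2$. Since $B$ increases by at most $2$ per step, this gives $\Delta(Nx)\geq N/36$.
\end{proof}

\section{Conclusion}

We studied how the truth of an Until formula with a minimum duration depends on that duration and on the resource bound. For coalitions with a common view the dependence is asymptotically homogeneous. Every long mission is then approximated by a mission of computable length, which can be checked exactly because of the diminishing resource. Convergence also holds for all Lipschitz objectives on consumption. It can be logarithmically slow, and it can fail for agents with different views.

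Our constants are far too large for direct use, and we have not determined the best exponent $\alpha$ in Theorem~\ref{thm:main}. We also leave open whether the scaling law holds when the members of a coalition are linearly ordered by what they observe.

\begin{thebibliography}{99}
\small

\bibitem{ABDL} N. Alechina, N. Bulling, S. Demri and B. Logan. On the complexity of resource-bounded logics. \emph{Theoretical Computer Science} 750, 2018.

\bibitem{ADL} N. Alechina, S. Demri and B. Logan. Parameterised resource-bounded ATL. In \emph{Proc. AAAI}, 2020.

\bibitem{AL} N. Alechina and B. Logan. Resource logics with a diminishing resource. arXiv:1806.11559, 2018. Extended abstract in \emph{Proc. AAMAS}, 2018.

\bibitem{ALNR} N. Alechina, B. Logan, H. N. Nguyen and F. Raimondi. Model-checking for resource-bounded ATL with production and consumption of resources. \emph{Journal of Computer and System Sciences} 88, 2017.

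\bibitem{Blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1956.

\bibitem{BF} N. Bulling and B. Farwer. On the (un-)decidability of model checking resource-bounded agents. In \emph{Proc. ECAI}, 2010.

\bibitem{CD} T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In \emph{Proc. STACS}, 2013.

\bibitem{DGM} L. Daviaud, P. Guillon and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In \emph{Proc. MFCS}, 2017.

\bibitem{DDGRT} A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toru\'nczyk. Energy and mean-payoff games with imperfect information. In \emph{Proc. CSL}, 2010.

\bibitem{DT} C. Dima and F. L. \c{T}iplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

\bibitem{FLP} J. Flesch, R. Laraki and V. Perchet. Approachability of convex sets in generalized quitting games. \emph{Games and Economic Behavior} 108, 2018.

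\bibitem{HPPR} P. Hunter, A. Pauly, G. A. P\'erez and J.-F. Raskin. Mean-payoff games with partial observation. \emph{Theoretical Computer Science} 735, 2018.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{Perez} G. A. P\'erez. The fixed initial credit problem for partial-observation energy games is Ack-complete. \emph{Information Processing Letters} 118, 2017.

\bibitem{PR} G. L. Peterson and J. H. Reif. Multiple-person alternation. In \emph{Proc. FOCS}, 1979.

\bibitem{Pin} J.-\'E. Pin. \emph{Varieties of Formal Languages}. Plenum, 1986.

\bibitem{Reif} J. H. Reif. The complexity of two-player games of incomplete information. \emph{Journal of Computer and System Sciences} 29, 1984.

\bibitem{Simon} I. Simon. Factorization forests of finite height. \emph{Theoretical Computer Science} 72, 1990.

\bibitem{Vieille} N. Vieille. Weak approachability. \emph{Mathematics of Operations Research} 17, 1992.

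\bibitem{Ziliotto} B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\mathrm{maxmin}=\lim v_n$. \emph{Annals of Probability} 44, 2016.

\end{thebibliography}

\end{document}
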